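# Personalizing δ: Optimal Ridge Regression When Only Some Users Accept Approximate Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized differential privacy (DP) lets every user choose their own guarantee. Existing theory personalizes $\varepsilon$, and its estimators re-weight the data and add noise. We let users choose $\delta$ as well, including $\delta=0$, and find that re-weighting is then far from optimal. Order the users so that $\delta_1\ge\dots\ge\delta_n$, and put $S=\sum_i\varepsilon_i$ and $T=\max_k(\varepsilon_1+\dots+\varepsilon_k)/\ln(1/\delta_k)$. We show that, up to constants, the cost of privacy in $d$-dimensional ridge regression and mean estimation is
$$\min\Big\{1,\ \frac{d^2}{S^2},\ \frac{d}{ST}\Big\}.$$
In stochastic convex optimization it is the square root of this quantity. The product $ST$ expresses that users who accept $\delta>0$ make the data of the other users more useful, even though those users keep pure DP. The gain over every re-weighted mean with additive noise can be of order $\sqrt{d/\ln(1/\delta)}$. The upper bounds come from one wrapper that personalizes any adaptive sequence of Gaussian queries, at a noise level independent of the dimension and of the number of queries.

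## 1 Introduction

Differential privacy [1, 2] limits what a trained model reveals about one training record. The guarantee has two parameters. The budget $\varepsilon$ bounds the privacy loss, and $\delta$ permits this bound to fail with small probability. The second parameter has a large effect on accuracy. For a mean of $n$ vectors in the unit ball of $\mathbb R^d$, privacy costs squared error of order $d^2/(n\varepsilon)^2$ when $\delta=0$, but only $d\ln(1/\delta)/(n\varepsilon)^2$ when $\delta>0$ [3, 4].

Users differ in the protection that they want. Acharya, Boenisch, Naidu and Ziani [5] accommodate this in ridge regression by giving user $i$ a weight proportional to $\varepsilon_i$ and perturbing the output. They propose combining such weights with sufficient statistics perturbation and private gradient descent. These methods normally use Gaussian noise, which requires $\delta>0$. If some users insist on $\delta=0$, a learner seems to have two options. It can pay the pure DP rate, or it can apply Gaussian noise to the remaining users only.

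In this paper we show that there is a much better option. Suppose that there are $n=d$ users, all with $\varepsilon=1$, and that $\sqrt d$ of them accept $\delta=n^{-3}$. Both options above have constant squared error. So does every re-weighted mean with additive noise. The optimal error is $\Theta(\ln d/\sqrt d)$.

Our algorithm uses the raw records of the users who accept $\delta>0$ to build a pure DP mechanism for everyone else. These records then cancel from the output distribution, except on an event of probability far below $\delta$.

Our contributions are the following.

- We give a wrapper that makes any adaptive Gaussian algorithm satisfy arbitrary personal guarantees $(\varepsilon_i,\delta_i)$, while nearly preserving its output distribution (Theorems 3.3 and 3.4).
- We determine the cost of privacy for ridge regression, mean estimation and stochastic convex optimization, with no logarithmic gap (Theorem 3.5).
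- We give a linear-time variant for non-adaptive queries (Theorem 3.6). Both algorithms can beat uniform DP and re-weighting by a polynomial factor (Section 4).

## 2 Preliminaries and Related Work

**Differential privacy.** A dataset is $D=(x_1,\dots,x_n)\in\mathcal X^n$. Two datasets are *$i$-neighbors* if they agree outside position $i$.

**Definition 2.1 (Personalized DP).** A mechanism $\mathcal M$ is $(\varepsilon_i,\delta_i)$-private for user $i$ if, for all $i$-neighbors $D,D'$ and all events $O$,
$$\Pr[\mathcal M(D)\in O]\le e^{\varepsilon_i}\Pr[\mathcal M(D')\in O]+\delta_i .$$
It is *private* if this holds for every $i$. The pairs $(\varepsilon_i,\delta_i)$ are public.

**Personalized privacy.** The notion is due to Alaggan et al. [6] and Jorgensen et al. [7]. For bounded one-dimensional means under pure DP, weighted averages with Laplace noise are minimax optimal [8, 9]. Dong and Ge [10] treat Gaussian means. Cyffers and Ziani [11] show that one well-chosen budget comes within a factor $O(\log^2 n)$ of the best affine mean estimator, and conjecture similar conclusions for other tasks. These works vary $\varepsilon$. To our knowledge, optimal rates with personal values of $\delta$ were not known, even for two groups of users.

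**Private estimation and optimization.** Steinke and Ullman [4] found the dependence on a uniform $\delta$ by combining group privacy with fingerprinting [12]. Our lower bound adapts their argument, using the form of fingerprinting in [13]. Our optimization bounds use weighted versions of the analyses in [14, 15].

Conversions to pure DP appear in [16, 17]. They give every user $\delta=0$, so they cannot beat the pure DP rate. Public data can also assist a private algorithm [18, 19], but here the assisting records must themselves stay private.

Our wrapper builds on the exponential mechanism [20] and on propose-test-release [21], which were also combined in [22]. Its analysis uses Maurey's rounding argument [23], PAC-Bayes margin bounds [24], and the fact that a private output barely changes the posterior of one record [25]. The new ingredient is the cancellation described next.

## 3 Algorithms and Guarantees for Personalized $(\varepsilon,\delta)$

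**Setup.** Throughout, $n\ge576$, $0<\varepsilon_i\le1$, and $n^{-3}\ge\delta_1\ge\dots\ge\delta_n\ge0$. Define
$$S_k=\sum_{i\le k}\varepsilon_i,\qquad S=S_n,\qquad w_i=\frac{\varepsilon_i}{S},\qquad T=\max_k\frac{S_k}{\ln(1/\delta_k)},\qquad \mathcal P=\min\Big\{1,\frac{d^2}{S^2},\frac d{ST}\Big\}.$$
An index with $\delta_k=0$ contributes $0$ to the maximum, and $d/0=\infty$. Unmarked norms are Euclidean.

Privacy is required on all datasets. Accuracy is measured on i.i.d. records from an arbitrary unknown distribution $P$. We consider three problems.

- *Ridge regression.* A record is $(x,y)$ with $x\in\mathbb R^d$, $\|x\|\le1$ and $|y|\le1$. For a fixed $\lambda>0$, let $\theta_P$ minimize $\mathbb E(y-\langle\theta,x\rangle)^2+\lambda\|\theta\|^2$. The risk is $\mathbb E\|\hat\theta-\theta_P\|^2$.
- *Mean estimation.* Records lie in the unit ball of $\mathbb R^d$. The risk is $\mathbb E\|\hat\mu-\mathbb E_Px\|^2$.
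- *Stochastic convex optimization (SCO).* A record specifies a convex $1$-Lipschitz loss $\ell(\cdot\,;x)$ on the unit ball of $\mathbb R^d$. The risk is the expected excess population loss.

The wrapper applies to the following class of algorithms.

**Definition 3.1 (Gaussian algorithm).** For $t=1,\dots,m$, the algorithm chooses a query $q^t(\cdot\,;\omega_{<t}):\mathcal X\to\mathbb R$ and receives
$$\omega_t=\sum_i w_i\,q^t(x_i;\omega_{<t})+N(0,\sigma^2).$$
The vector $q(x;\omega)=(q^t(x;\omega_{<t}))_{t\le m}$ must have norm at most $1$ for all $x$ and $\omega$. We write $G_D$ for the law of the transcript $\omega\in\mathbb R^m$.

This class includes sufficient statistics perturbation and noisy gradient descent.

**The main algorithm.** Write $q_i=q(x_i;\omega)$. The density of $G_D$ is proportional to $\exp(-\|\omega-\sum_iw_iq_i\|^2/2\sigma^2)$, and
$$\tfrac12\Big\|\omega-\sum_iw_iq_i\Big\|^2=\max_h\Big\{\langle h,\omega\rangle-\sum_iw_i\langle h,q_i\rangle-\tfrac12\|h\|^2\Big\}.$$
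Clipping each $\langle h,q_i\rangle$ bounds the influence of every user and gives pure DP. However, clipping can change the maximum, because $h$ can exploit it along a direction shared by many records.

Such a direction will also appear among the users who accept $\delta>0$, whom we call *anchors*. We exclude it by constraining $h$ with the anchors' records. The constrained and clipped maximum then typically *equals* the Gaussian exponent, in which the constraints do not appear.

Assume $T>0$. Fix an index $k$ attaining $T$, and set $\delta=\delta_k$ and $z=\ln(1/\delta)$. The anchors are users $1,\dots,k$. Let $u_i=\varepsilon_i/S_k$ for $i\le k$ and $u_i=0$ otherwise. Let $\mathrm{clip}_s$ denote projection onto $[-s,s]$.

> **Algorithm 1: Anchored exponential mechanism**
>
> **Inputs:** a dataset $D$ and the queries of a Gaussian algorithm.
> **Parameters:** $\tau=500/T$ and $\sigma^2=40\tau/S$.
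>
> 1. For $\omega\in\mathbb R^m$, define
> $$\Phi_D(\omega)=\max_{h:\ \langle h,q_j\rangle\le\tau\ \forall j\le k}\Big\{\langle h,\omega\rangle-\sum_iw_i\,\mathrm{clip}_{5\tau}\langle h,q_i\rangle-\tfrac12\|h\|^2\Big\}.$$
> 2. Measure how poorly the anchors represent the data by
> $$\Gamma_D(\omega)=\sup_{v\ne0}\frac{\sum_iw_i(\langle v,q_i\rangle-4\tau)_+-64\sum_iu_i(\langle v,q_i\rangle-2\tau)_+}{\|v\|^2},$$
> and put $\pi_D(\omega)=\exp\big(-12z\,(\Gamma_D(\omega)-\tfrac14)_+\big)$.
> 3. Let $F_D$ be the measure with mass $1/n$ on a failure symbol $\bot$ and with density
> $$f_D(\omega)=(2\pi\sigma^2)^{-m/2}\,e^{-\Phi_D(\omega)/\sigma^2}\,\pi_D(\omega)$$
> on $\mathbb R^m$. Return a sample from $F_D$, normalized to a probability measure.

**Remark 3.2 (Computation).** We do not know how to run Algorithm 1 in polynomial time. Theorem 3.6 gives a fast alternative for non-adaptive queries, which suffice for ridge regression.

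### 3.1 Privacy Guarantees

**Theorem 3.3.** Algorithm 1 is $(\varepsilon_i,0)$-private for every $i>k$ and $(\varepsilon_i,\delta_k)$-private for every $i\le k$. In particular, it is private.

*Proof sketch.* A user $i>k$ does not affect the constraints, so the usual analysis of the exponential mechanism applies. An anchor can change $\Phi_D$ greatly. However, on every dataset, $f_D$ is within $2\delta^3$ in $L^1$ of the Gaussian density times $\pi_D$. Both factors are stable under changing an anchor. The full proof is in Appendix A.1.

### 3.2 Accuracy Guarantees

**Theorem 3.4 (Simulation).** Let $\mathcal M$ be Algorithm 1, so that $\sigma^2=20000/(ST)$. For every Gaussian algorithm with this variance and every $P$,
$$\mathbb E_{D\sim P^n}\,\mathrm{TV}\big(\mathcal M(D),G_D\big)\le 3/n .$$

The proof is in Appendix A.2.

**Theorem 3.5 (Minimax rates).** Let $R$ be the minimax risk over all private mechanisms. For ridge regression and mean estimation,
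$$c\,\big(1/n+\mathcal P\big)\ \le\ R\ \le\ C\,\big(\|w\|^2+\mathcal P\big).$$
For SCO, the same bounds hold for $R^2$. The constants $c,C>0$ depend only on $\lambda$ for ridge regression, and are absolute otherwise.

The proof is in Appendices A.3 and A.4.

The privacy term $\mathcal P$ is the same on both sides for every profile. The other term is sampling error. The two bounds agree up to constants whenever $\|w\|^2=O(1/n+\mathcal P)$. For arbitrary $\delta_i$, this holds if the average $\varepsilon_i$ is within a constant factor of the largest. Since $\|w\|^2\le1/S$, it also holds for all budgets with $S\le d^2$ and $T\le d$.

When all $\delta_i=0$, the privacy term is $\min\{1,d^2/S^2\}$, which the output perturbation of [5] attains. When all users choose the same pair, we recover the rate of [4]. In between, two different sets of users determine the rate: everyone contributes to $S$, while the anchors determine $T$.

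**Theorem 3.6 (Linear time).** Suppose that the queries do not depend on $\omega$. There is a mechanism with the guarantees of Theorems 3.3 and 3.4 for a variance
$$\sigma^2=O\Big(\frac1{ST}+\frac{\|w-u\|\sqrt{\ln n}}{S}\Big).$$
It uses $O(nm)$ expected operations, counting real arithmetic and one-dimensional sampling and tail evaluations at unit cost.

The algorithm and proof are in Appendix B.

## 4 Comparisons

We compare rates in the simplest mixed population. All users have budget $\varepsilon$. A fraction $p$ accept a common $\delta>0$, and the rest require pure DP. Theorem 3.5 gives
$$R\asymp\frac1n+\min\Big\{1,\ \frac{d}{(n\varepsilon)^2}\min\Big(d,\frac{\ln(1/\delta)}{p}\Big)\Big\}.\tag{1}$$

### 4.1 Improvements over uniform privacy

A uniform policy either gives pure DP to everyone or discards the users who require it. By the lower bound of Appendix A.4, both policies have risk at least a constant times
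$$\min\Big\{1,\ \frac{d}{(n\varepsilon)^2}\min\Big(d,\frac{\ln(1/\delta)}{p^2}\Big)\Big\}.\tag{2}$$
Personalization thus replaces $p^2$ by $p$. At $n\varepsilon=d$ and $p=\sqrt{\ln(1/\delta)/d}$, the ratio of (2) to (1) is of order $\sqrt{d/\ln(1/\delta)}$.

### 4.2 Comparison to re-weighting

**Proposition 4.1.** In this population, consider a private mean estimator $\sum_ia_ix_i+Z$, with arbitrary real weights and arbitrary noise $Z$ independent of the data. Its worst-case risk is at least a constant times (2).

*Proof.* Let $R'$ be its worst-case risk. We may assume $R'\le1/4$. Fix a unit vector $e$. The uniform distribution on $\pm e$ gives $\|a\|^2+\mathbb E\|Z\|^2\le R'$. Averaging over the point masses at $\pm e$ gives $(\sum_ia_i-1)^2\le R'$.

Hence one of the two groups, say $H$, has total weight $a_H\ge1/4$. Setting all other records to zero shows that $(\sum_{i\in H}a_ix_i+Z)/a_H$ is a private estimator that uses only $H$. Its risk is at most $16R'$. Now apply the lower bound of Appendix A.4 to $H$. ∎

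In the example of Section 1, re-weighting therefore has constant error. Algorithm 1 has error $O(\ln d/\sqrt d)$, and the linear-time variant has error $O(\sqrt{\ln d}/d^{1/4})$.

## 5 Conclusion and Future Work

When users choose $\delta$ as well as $\varepsilon$, the cost of privacy is governed by the product of two aggregate budgets. Attaining it requires one group's data to shape the mechanism applied to the other, which re-weighting does not do.

Several questions remain. We have not optimized constants, and the fast variant is guaranteed to match Algorithm 1 only when $\|w-u\|\sqrt{\ln n}=O(1/T)$. When the budgets are very unequal and sampling error dominates, the two bounds of Theorem 3.5 can differ. Finally, our accuracy bounds assume that the anchors have the same distribution as the other users. Privacy does not need this assumption, and it would be useful to relax it for accuracy as well.

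## References

1. C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
2. C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, M. Naor. Our data, ourselves. EUROCRYPT 2006.
3. M. Hardt, K. Talwar. On the geometry of differential privacy. STOC 2010.
4. T. Steinke, J. Ullman. Between pure and approximate differential privacy. J. Privacy and Confidentiality, 2016.
5. K. Acharya, F. Boenisch, R. Naidu, J. Ziani. Personalized differential privacy for ridge regression. arXiv:2401.17127.
6. M. Alaggan, S. Gambs, A.-M. Kermarrec. Heterogeneous differential privacy. J. Privacy and Confidentiality, 2016.
7. Z. Jorgensen, T. Yu, G. Cormode. Conservative or liberal? Personalized differential privacy. ICDE 2015.
8. A. Fallah, A. Makhdoumi, A. Malekian, A. Ozdaglar. Optimal and differentially private data acquisition. arXiv:2201.03968.
9. S. Chaudhuri, K. Miagkov, T. Courtade. Mean estimation under heterogeneous privacy demands. arXiv:2310.13137.
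10. W. Dong, L. Ge. Tight bounds for Gaussian mean estimation under personalized differential privacy. arXiv:2601.15682.
11. E. Cyffers, J. Ziani. Limits of personalizing differential privacy budgets. arXiv:2605.13503.
12. M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.
13. M. Bun, T. Steinke, J. Ullman. Make up your mind: the price of online queries in differential privacy. SODA 2017.
14. R. Bassily, V. Feldman, C. Guzmán, K. Talwar. Stability of stochastic gradient descent on nonsmooth convex losses. NeurIPS 2020.
15. S. Gopi, Y. T. Lee, D. Liu. Private convex optimization via exponential mechanism. COLT 2022.
16. M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC 2016.
17. Y. Lin, E. Wang, Y.-A. Ma, Y.-X. Wang. Purifying approximate differential privacy with randomized post-processing. 2025.
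18. R. Bassily, A. Cheu, S. Moran, A. Nikolov, J. Ullman, Z. S. Wu. Private query release assisted by public data. ICML 2020.
19. A. Bie, G. Kamath, V. Singhal. Private estimation with public data. NeurIPS 2022.
20. F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.
21. C. Dwork, J. Lei. Differential privacy and robust statistics. STOC 2009.
22. G. Brown, M. Gaboardi, A. Smith, J. Ullman, L. Zakynthinou. Covariance-aware private mean estimation without private covariance estimation. NeurIPS 2021.
23. G. Pisier. Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle, 1981.
24. J. Langford, J. Shawe-Taylor. PAC-Bayes and margins. NeurIPS 2002.
25. R. Rogers, A. Roth, A. Smith, O. Thakkar. Max-information, differential privacy, and post-selection hypothesis testing. FOCS 2016.

## A Proofs of the Main Results

### A.1 Full Proof of Theorem 3.3

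**Preliminaries.** Let $g_D$ be the density of $G_D$, and put $\xi=\omega-\sum_iw_iq_i$. The parameters satisfy
$$\tau S_k=500z,\qquad w_i\le\tau,\qquad \frac{w_i\tau}{\sigma^2}=\frac{\varepsilon_i}{40},\qquad \kappa:=\frac{\tau^2}{\sigma^2}=\frac{\tau S}{40}\ge8z .$$
In particular, $e^{-\kappa/2}\le\delta^4$.

Under $G_D$ we have $\xi\sim N(0,\sigma^2I)$, and the $t$-th query is determined by $\xi_{<t}$. Let $V$ be a linear combination of vectors $q(x;\omega)$, with fixed coefficients and fixed records $x$. Conditioning on one coordinate at a time gives
$$\mathbb E_{G_D}\exp\Big(\frac{\langle\xi,V\rangle-\|V\|^2/2}{\sigma^2}\Big)=1.\tag{3}$$
Take $V=\pm\tau q(x;\omega)$ and apply Markov's inequality. For every record $x$,
$$G_D\big(|\langle\xi,q(x;\omega)\rangle|>\tau\big)\le2e^{-\kappa/2}\le2\delta^4.\tag{4}$$

**Lemma A.1.** Let $D,D'$ be $i$-neighbors.

(a) We have $g_D\le e^{\varepsilon_i/10}g_{D'}$ outside a set of $G_D$-probability at most $4\delta^4$.

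(b) We have $\pi_D\le e^{\varepsilon_i/4}\pi_{D'}$ everywhere.

*Proof.* (a) Let $q_i'=q(x_i';\omega)$ and $\Delta=w_i(q_i-q_i')$. By (4), outside a set of probability $4\delta^4$, both $|\langle\xi,q_i\rangle|$ and $|\langle\xi,q_i'\rangle|$ are at most $\tau$. There,
$$\ln\frac{g_D}{g_{D'}}=\frac{\langle\xi,\Delta\rangle+\|\Delta\|^2/2}{\sigma^2}\le\frac{2w_i\tau+2w_i^2}{\sigma^2}\le\frac{\varepsilon_i}{10}.$$

(b) For $\|q\|\le1$ and $s>0$, we have $0\le(\langle v,q\rangle-s)_+\le\|v\|^2/(4s)$. Hence
$$|\Gamma_D-\Gamma_{D'}|\le\frac{w_i}{16\tau}+\frac{8u_i}{\tau}\le\frac{9\varepsilon_i}{500z}.$$
Multiplying by $12z$ gives at most $\varepsilon_i/4$. ∎

**The anchors cancel.** The next lemma is the core of the argument.

**Lemma A.2.** For every dataset $D$, $\ \int|f_D-g_D\pi_D|\le2\delta^3$.

*Proof.* Write $f_D=g_D\pi_D\rho$, where $\rho=\exp\big((\|\xi\|^2/2-\Phi_D)/\sigma^2\big)$. Let
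$$K=K(\omega)=\{h:\ |\langle h,q_i\rangle|\le\tau\text{ for all }i\le n\}.$$

*Step 1: if $\xi\in K$ and $\Gamma_D\le1/2$, then $\rho=1$.* Put $v=h-\xi$. The objective defining $\Phi_D$ equals
$$\tfrac12\|\xi\|^2-\tfrac12\|v\|^2+\sum_iw_i\big(\langle h,q_i\rangle-\mathrm{clip}_{5\tau}\langle h,q_i\rangle\big).\tag{5}$$
The point $h=\xi$ is feasible and has value $\|\xi\|^2/2$.

For any feasible $h$, we have $\langle v,q_j\rangle\le2\tau$ for all $j\le k$. So the second sum in the definition of $\Gamma_D$ vanishes at $v$. The sum in (5) is therefore at most
$$\sum_iw_i(\langle h,q_i\rangle-5\tau)_+\le\sum_iw_i(\langle v,q_i\rangle-4\tau)_+\le\tfrac12\|v\|^2 .$$
Thus $\Phi_D=\|\xi\|^2/2$.

*Step 2: an upper bound on $\rho$ for all $\omega$.* Every $h\in K$ is feasible and causes no clipping. By (5),
$$\rho\le W:=\exp\big(\mathrm{dist}(\xi,K)^2/2\sigma^2\big).$$
For $a\in\mathbb R^n$, let $V_a=\sum_ia_iq_i$. Quadratic programming duality gives
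$$\tfrac12\mathrm{dist}(\xi,K)^2=\sup_a\Big\{\langle\xi,V_a\rangle-\tfrac12\|V_a\|^2-\tau\|a\|_1\Big\}.$$

Round each $a_i$ independently and without bias to one of the two nearest multiples of $\tau$, obtaining $\tilde a_i$. Then $\mathbb E|\tilde a_i|=|a_i|$ and $\mathrm{Var}(\tilde a_i)\le\tau|a_i|$. So $\mathbb E\|V_{\tilde a}\|^2\le\|V_a\|^2+\tau\|a\|_1$, and
$$\tfrac12\mathrm{dist}(\xi,K)^2\le\sup_{a\in\tau\mathbb Z^n}\Big\{\langle\xi,V_a\rangle-\tfrac12\|V_a\|^2-\tfrac\tau2\|a\|_1\Big\}.$$
Exponentiate, replace the supremum by a sum, and apply (3) to each term:
$$\mathbb E_{G_D}W\le\Big(\sum_{j\in\mathbb Z}e^{-|j|\kappa/2}\Big)^n\le(1+3\delta^4)^n\le1+6n\delta^4 .$$

*Step 3: conclusion.* We have $\pi_D\le1$ always, and $\pi_D\le\delta^3$ when $\Gamma_D>1/2$. Steps 1 and 2 give
$$\pi_D|\rho-1|\le(W-1)+\mathbf 1[\xi\notin K]+\delta^3 .$$
By Step 2 and (4), the right side has expectation at most $8n\delta^4+\delta^3\le2\delta^3$. ∎

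In particular, the total mass $Z_D$ of $F_D$ is finite. It is also at least $1/n$, so Algorithm 1 is well defined.

**Implications for privacy.** Let $D,D'$ be $i$-neighbors.

First suppose $i>k$. The constraints on $h$ are the same for both datasets, so $|\Phi_D-\Phi_{D'}|/\sigma^2\le10\tau w_i/\sigma^2=\varepsilon_i/4$. Together with Lemma A.1(b), this shows that $F_D$ and $F_{D'}$ are within a factor $e^{\varepsilon_i/2}$ on every event. After normalization, they are within a factor $e^{\varepsilon_i}$.

Now suppose $i\le k$. Apply Lemma A.2 to $D$, then Lemma A.1, then Lemma A.2 to $D'$. For every event $O$,
$$F_D(O)\le e^{\varepsilon_i/2}F_{D'}(O)+7\delta^3 .$$
The same holds with $D$ and $D'$ exchanged. Applied to the whole space, this gives $Z_{D'}/Z_D\le e^{\varepsilon_i/2}+7n\delta^3$. Therefore
$$\frac{F_D(O)}{Z_D}\le e^{\varepsilon_i}\frac{F_{D'}(O)}{Z_{D'}}+21n\delta^3 .$$
Finally, $21n\delta^3\le\delta$ because $\delta\le n^{-3}$. ∎

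### A.2 Proof of Theorem 3.4

Draw $D\sim P^n$ and $\omega\sim G_D$. We will show that
$$\Pr[\Gamma_D(\omega)>1/4]\le1/n+6n\delta^4.\tag{6}$$
This suffices. Indeed, $\mathrm{TV}(F_D/Z_D,G_D)\le\|F_D-G_D\|_1$. By Lemma A.2, the right side is at most $1/n+2\delta^3+G_D(\Gamma_D>1/4)$, whose expectation is then at most $3/n$.

**Step 1: the transcript barely changes the law of a record.** Let $r_i$ be the conditional density of $x_i$ given $(\omega,x_{<i})$, with respect to $P$. Define
$$\zeta_i=\int\big[(r_i-2)_++(\tfrac12-r_i)_+\big]\,dP .$$
For all $\phi:\mathcal X\to[0,1]$ simultaneously,
$$\tfrac12\mathbb E_P\phi-\zeta_i\ \le\ \mathbb E[\phi(x_i)\mid\omega,x_{<i}]\ \le\ 2\,\mathbb E_P\phi+\zeta_i.\tag{7}$$

Let $J$ be the law of $(x_{<i},x_i,\omega)$. Let $J'$ be the law of $(x_{<i},x_i',\omega)$ for a fresh $x_i'\sim P$. Then $r_i=dJ/dJ'$. Exchanging $x_i$ and $x_i'$ and using Lemma A.1(a) shows that $J(O)\le2J'(O)+4\delta^4$ and $J'(O)\le2J(O)+4\delta^4$ for all $O$. Hence $\mathbb E\zeta_i\le6\delta^4$.

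**Step 2: an exponential moment.** Let $b=\sqrt{2\ln n}$ and $\eta=S_k/16$. For $\nu\in\mathbb R^m$, put
$$\phi_\nu(x)=\mathbf 1[\langle\nu,q(x;\omega)\rangle>2b],\qquad \Psi(\nu)=\sum_i(w_i-16u_i)\,\phi_\nu(x_i).$$
Fix $\nu$ and condition on $\omega$. Write $p_i=\mathbb E[\phi_\nu(x_i)\mid\omega,x_{<i}]$. Also write $s_i=\eta w_i\le1/16$ and $t_i=16\eta u_i\le1$. Successive conditioning gives
$$\mathbb E\exp\Big(\eta\Psi(\nu)-\sum_i(e^{s_i-t_i}-1)p_i\Big)\le1 .$$
For $s,t\in[0,1]$, we have $e^{s-t}-1\le2s-t/2$. So (7) yields
$$\sum_i(e^{s_i-t_i}-1)p_i\le(4\eta-4\eta)\,\mathbb E_P\phi_\nu+\sum_i(2s_i+t_i/2)\zeta_i\le\sum_i\zeta_i .$$

Average over $\nu\sim N(0,I)$, and apply Markov's inequality to this average and to $\sum_i\zeta_i$. With probability at least $1-1/n-6n\delta^4$ over $(D,\omega)$,
$$\mathbb E_{\nu\sim N(0,I)}\,e^{\eta\Psi(\nu)}\le en .$$
We show that $\Gamma_D(\omega)\le1/4$ on this event.

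**Step 3: a margin bound.** By the Donsker–Varadhan inequality, for every $v\in\mathbb R^m$,
$$\eta\,\mathbb E_{\nu\sim N(v,I)}\Psi(\nu)\le\tfrac12\|v\|^2+\ln n+1 .$$
Since $\|q_i\|\le1$,
$$\tfrac12\mathbf 1[\langle v,q_i\rangle>2b]\ \le\ \mathbb E_{\nu\sim N(v,I)}\phi_\nu(x_i)\ \le\ \mathbf 1[\langle v,q_i\rangle>b]+1/n .$$
Using $16\eta\le n$, we obtain
$$\sum_iw_i\mathbf 1[\langle v,q_i\rangle>2b]-32\sum_iu_i\mathbf 1[\langle v,q_i\rangle>b]\le\frac2\eta\Big(\tfrac12\|v\|^2+\ln n+2\Big).$$
If $\|v\|\le2b$, the left side is nonpositive. Otherwise $\ln n+2\le\|v\|^2/2$. In both cases the left side is at most $32\|v\|^2/S_k$.

Replace $v$ by $bv/s$. For all $v$ and all $s>0$,
$$\sum_iw_i\mathbf 1[\langle v,q_i\rangle>2s]-32\sum_iu_i\mathbf 1[\langle v,q_i\rangle>s]\le\frac{64\|v\|^2\ln n}{S_k\,s^2}.$$
Integrate over $s\ge2\tau$ and multiply by $2$. The left side becomes the numerator in $\Gamma_D$. Since $z\ge3\ln n$,
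$$\Gamma_D(\omega)\le\frac{64\ln n}{\tau S_k}=\frac{64\ln n}{500z}<\frac14 .$$
This proves (6). ∎

### A.3 Proof of Theorem 3.5: Upper Bounds

For ridge regression, write $\Sigma=\mathbb E\,xx^\top$ and $\beta=\mathbb E\,yx$. Then $\theta_P=(\Sigma+\lambda I)^{-1}\beta$ and $\|\theta_P\|\le1/\lambda$. Let $\Sigma_w,\beta_w$ be the $w$-weighted empirical versions. Both $\mathbb E\|\Sigma_w-\Sigma\|_F^2$ and $\mathbb E\|\beta_w-\beta\|^2$ are at most $\|w\|^2$.

For SCO, let $L_w=\sum_iw_i\ell(\cdot\,;x_i)$. Suppose that changing record $i$ moves the output by at most $\Delta_i$ in expectation, under some coupling. Exchanging $x_i$ with a fresh record shows that the expected population loss exceeds the expected value of $L_w$ by at most $\sum_iw_i\Delta_i$.

If $\mathcal P=1$, output zero. Two cases remain.

**Case 1: $\mathcal P=d/(ST)$.** Here $d\sigma^2=O(\mathcal P)$. We run Algorithm 1 and output zero on $\bot$. The estimators below have bounded loss. By Theorem 3.4, we may analyze them under $G_D$ at an additive cost of $O(1/n)$, and $1/n\le\|w\|^2$.

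*Mean estimation.* Use $q(x)=x$ and project the answer onto the unit ball. The risk is at most $\|w\|^2+d\sigma^2$.

*Ridge regression.* Use $q(x,y)=(xx^\top,yx)/\sqrt2$, and rescale the answer to obtain $\tilde\Sigma$ and $\tilde\beta$. Let $\hat\theta$ minimize $\|(\tilde\Sigma+\lambda I)\theta-\tilde\beta\|$ over $\|\theta\|\le1/\lambda$. Comparing with $\theta_P$ gives
$$\lambda\|\hat\theta-\theta_P\|\le\|(\Sigma+\lambda I)\hat\theta-\beta\|\le2\big(\|\tilde\Sigma-\Sigma\|_{\rm op}/\lambda+\|\tilde\beta-\beta\|\big).$$
A $d\times d$ standard Gaussian matrix has expected squared operator norm $O(d)$. So the risk is $O_\lambda(\|w\|^2+d\sigma^2)$.

*SCO.* Run $N$ steps of projected subgradient descent on $L_w$, starting from zero with step size $\eta$, and average the iterates. Query each subgradient divided by $\sqrt N$. Then $\|q\|\le1$, and the gradient noise is $N(0,N\sigma^2I)$. The standard regret bound gives expected excess empirical loss at most
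$$\frac1{2\eta N}+\frac\eta2\,(1+Nd\sigma^2).$$

Run the algorithm on $i$-neighbors with the same noise. By monotonicity of subgradients, the distances $e_t$ between the iterates satisfy $e_{t+1}^2\le e_t^2+4\eta w_ie_t+4\eta^2$, as in [14]. Hence we may take $\Delta_i=4\eta Nw_i+2\eta\sqrt N$.

Put $\alpha=(\|w\|^2+d\sigma^2)^{1/2}$, $N=\lceil\alpha^{-4}\rceil$ and $\eta=1/(\alpha N)$. The total risk is $O(\alpha)$.

**Case 2: $\mathcal P=d^2/S^2$.** We give every user pure DP.

*Mean estimation and ridge regression.* We use the output perturbation of [5]. The weighted mean has sensitivity $2w_i$ to user $i$ and mean squared error at most $\|w\|^2$. For ridge solutions $\theta,\theta'$ of two moment pairs,
$$(\Sigma'+\lambda I)(\theta'-\theta)=(\beta'-\beta)-(\Sigma'-\Sigma)\theta .$$
So $(\Sigma_w+\lambda I)^{-1}\beta_w$ has sensitivity $O_\lambda(w_i)$ and mean squared error $O_\lambda(\|w\|^2)$.

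If the sensitivity is $Bw_i$, add noise with density proportional to $e^{-S\|\cdot\|/B}$. This is $(\varepsilon_i,0)$-private and adds $B^2d(d+1)/S^2$ to the risk.

*SCO.* Shift the losses so that $\ell(0;x)=0$. Sample from the unit ball with density proportional to $e^{-U}$, where
$$U(\theta)=\tfrac S4\big(L_w(\theta)+\tfrac12\|w\|\,\|\theta\|^2\big).$$
User $i$ changes $U$ by at most $\varepsilon_i/2$, so this is private.

We use two standard facts about log-concave sampling, as in [15]. First, $\mathbb EU\le\min U+d$ for convex $U$. Second, if $U$ is $a$-strongly convex, then adding a $g$-Lipschitz function to $U$ moves the distribution by at most $g/a$ in Wasserstein distance. The first fact bounds the excess empirical loss by $4d/S+\|w\|/2$. The second gives $\Delta_i=2w_i/\|w\|$. The risk is therefore $O(d/S+\|w\|)$. ∎

### A.4 Proof of Theorem 3.5: Lower Bounds

The sampling terms hold without privacy. They follow from the usual two-point argument with a $\pm1$ variable of mean $\pm c/\sqrt n$. For the privacy term we use only $\varepsilon_i\le1$ and $\sum_i\sqrt{\delta_i}\le1/24$. These conditions follow from our standing assumptions and pass to subsets of users.

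**The hard distribution.** Draw $p$ uniformly from $[-1,1]^d$. Given $p$, draw *atoms* $v_1,\dots,v_r\in\{\pm1\}^d$ independently, each with independent coordinates and mean $p$. Each user independently holds $v_l$ with probability $a$ for each $l$, and otherwise holds a null record. Let $\bar v$ be the average of the atoms.

**Lemma A.3.** Suppose that $ra\le1$, $aT\le1/4$ and $r^2aS\le d/600$. Then every private estimator $Y$ satisfies $\mathbb E\|Y-\bar v\|^2>d/36$.

*Proof.* Suppose otherwise. By projection, we may assume $Y\in[-1,1]^d$. Let $X_l=\langle Y,v_l-p\rangle$, so that $|X_l|\le2d$.

*Accuracy forces correlation.* Put $h_j(t)=\mathbb E[Y_j\mid p_j=t]$. Differentiating the likelihood gives
$$\mathbb E\Big[Y_j\sum_l(v_{lj}-p_j)\ \Big|\ p_j=t\Big]=(1-t^2)h_j'(t).$$
After integration by parts, the unconditional expectation is $2\,\mathbb E[p_jY_j]$. This is at least $2/3-2\,\mathbb E|Y_j-\bar v_j|$. Since $\mathbb E\|Y-\bar v\|_1\le d/6$,
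$$\sum_l\mathbb EX_l\ge d/3.\tag{8}$$

*Ordered group privacy.* Fix $l$, and let $H$ be the set of users who hold atom $l$. Change their records one at a time in increasing order of index, so that larger values of $\delta_i$ come first. This shows that any two datasets differing only on $H$ satisfy the inequality of Definition 2.1 with parameters
$$\varepsilon_H=\sum_{i\in H}\varepsilon_i,\qquad \delta_H=\sum_{i\in H}\delta_i\exp\Big(\sum_{j\in H,\ j<i}\varepsilon_j\Big).$$
Each user lies in $H$ independently with probability $a$, so $\mathbb E\varepsilon_H=aS$. Moreover, $e^{\varepsilon_j}-1\le2\varepsilon_j$, and $2aS_i\le\frac12\ln(1/\delta_i)$ by the definition of $T$. Therefore
$$\mathbb E\delta_H\le a\sum_i\delta_ie^{2aS_i}\le a\sum_i\sqrt{\delta_i}\le a/24 .$$

*Privacy limits correlation.* Condition on $H$. Let $Y'$ be the output when the users in $H$ receive null records, and put $X'=\langle Y',v_l-p\rangle$. Given $p$, the output $Y'$ is independent of $v_l$. So $\mathbb EX'=0$, and by Hoeffding's inequality each tail of $X'$ at distance $t$ is at most $e^{-t^2/2d}$.

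If $\varepsilon_H>1$, then
$$\mathbb E[X_l\mid H]\le\int_0^\infty\min\{1,e^{\varepsilon_H-t^2/2d}\}\,dt+2d\delta_H\le\sqrt{2d\varepsilon_H}+\sqrt{\pi d/2}+2d\delta_H .$$
If $\varepsilon_H\le1$, compare the upper and lower tails of $X_l$ with those of $X'$. This gives
$$\mathbb E[X_l\mid H]\le(e^{\varepsilon_H}-e^{-\varepsilon_H})\sqrt{\pi d/2}+4d\delta_H .$$
In both cases $\mathbb E[X_l\mid H]\le4\sqrt{d\varepsilon_H}+4d\delta_H$. By Jensen's inequality,
$$\sum_l\mathbb EX_l\le4r\sqrt{daS}+\frac d6\le\frac{4d}{\sqrt{600}}+\frac d6<\frac d3 .$$
This contradicts (8). ∎

**Choice of parameters.** Let $M=c_0\sqrt{\mathcal P}$, where $c_0\le1/1000$. Put $r=\max\{1,\lceil4MT\rceil\}$ and $a=M/r$. Then $ra\le1$ and $aT\le1/4$. Also,
$$r^2aS\le(1+4MT)MS\le(c_0+4c_0^2)\,d\le d/600 .$$
So Lemma A.3 applies. Given the atoms, the records are i.i.d., and it remains to embed them in each problem.

*Mean estimation.* Use records $v_l/\sqrt d$ and the null record $0$. The mean is $M\bar v/\sqrt d$, so the risk is at least $M^2/36$.

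*Ridge regression.* Use records $(v_l/\sqrt d,1)$ and the null record $(0,0)$, and take $c_0\le\lambda/12$. Then $\beta=M\bar v/\sqrt d$ and
$$\|\lambda\theta_P-\beta\|=\|\Sigma\theta_P\|\le M^2/\lambda\le M/12 .$$
As an estimator of $\beta$, the vector $\lambda\hat\theta$ has root mean squared error at least $M/6$. Hence the risk is at least $M^2/(144\lambda^2)$.

*SCO.* Use the losses $\frac14\|\theta-v_l/\sqrt d\|^2$, and the zero loss for the null record. The excess population loss is $\frac M4\|\theta-\bar v/\sqrt d\|^2$. Its expectation is at least $M/144$. ∎

## B A Linear-Time Variant: Proof of Theorem 3.6

Here the $q_i$ are fixed vectors in the unit ball of $\mathbb R^m$. We center a Gaussian at the anchors' exact mean and tilt it towards the overall mean. Put
$$\gamma=\frac{1000}T+8\|w-u\|\sqrt{\ln n},\qquad \sigma^2=\frac{72\gamma}{S},\qquad \kappa=\frac{\gamma^2}{\sigma^2}\ge8z .$$
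Let $\varphi$ be the density of $N(0,\sigma^2I)$.

> **Algorithm 2: Gaussian noise with a hidden center**
>
> 1. Compute $\mu=\sum_iw_iq_i$, $\ \mu_0=\sum_iu_iq_i$, $\ \Delta=\mu-\mu_0$ and $a=\gamma/\max\{\gamma,\|\Delta\|\}$.
> 2. Return $\bot$ if $\|\Delta\|+\mathrm{Lap}(4/S_k)>\gamma/2$.
> 3. Otherwise return $\mu_0+h$, where $h$ has density proportional to $f(h)=\varphi(h)e^{\psi(h)/\sigma^2}$ and
> $$\psi(h)=\mathrm{clip}_{3\gamma^2}\Big(a\sum_iw_i\,\mathrm{clip}_{6\gamma}\langle h,q_i-\mu_0\rangle\Big).$$

**The center cancels.** Let $f_0(h)=\varphi(h)e^{\langle h,a\Delta\rangle/\sigma^2}$. This is the density of $N(a\Delta,\sigma^2I)$ times a constant $Z_0\ge1$.

The functions $f$ and $f_0$ agree outside the half-spaces $\{\pm\langle h,q_i-\mu_0\rangle>6\gamma\}$ and $\{\pm\langle h,a\Delta\rangle>3\gamma^2\}$. There are at most $2n+2$ of these. Each is at distance at least $3\gamma$ from $0$ and at least $2\gamma$ from $a\Delta$. So each has $f$-mass at most $e^{3\kappa-9\kappa/2}$ and $f_0$-mass at most $Z_0e^{-2\kappa}$.

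It follows that $\|f-f_0\|_1\le\delta^3Z_0$. When $\|\Delta\|\le\gamma$, the output of step 3 is therefore within total variation $\delta^3$ of $N(\mu,\sigma^2I)$.

**Privacy.** User $i$ changes $\|\Delta\|$ by at most $2|w_i-u_i|\le2\varepsilon_i/S_k$. So step 2 is $(\varepsilon_i/2,0)$-private.

Suppose $i>k$, so that $\mu_0$ is unchanged. The inner sum in $\psi$ changes by at most $12\gamma w_i$. The number $a$ changes by a factor of at most $1+2w_i/\gamma$, which moves the clipped value by at most $6\gamma w_i$. Thus $\psi/\sigma^2$ changes by at most $18\gamma w_i/\sigma^2=\varepsilon_i/4$, and step 3 is $(\varepsilon_i/2,0)$-private.

Suppose $i\le k$. If either neighbor has $\|\Delta\|>\gamma$, then both have $\|\Delta\|\ge3\gamma/4$. Both then return $\bot$, except with probability at most $e^{-\gamma S_k/16}\le\delta$.

Otherwise, the two laws of step 3 are within $\delta^3$ of $N(\mu,\sigma^2I)$ and $N(\mu',\sigma^2I)$. The proof of Lemma A.1(a), with $\gamma$ in place of $\tau$, shows that these Gaussians satisfy the privacy inequality with parameters $(\varepsilon_i/18,4\delta^4)$. Combining this with step 2 gives $(\varepsilon_i,\delta)$.

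**Accuracy.** Since $\sum_i(w_i-u_i)=0$, i.i.d. records give $\mathbb E\|\Delta\|\le\|w-u\|$. By McDiarmid's inequality, with probability at least $1-1/n$,
$$\|\Delta\|\le\|w-u\|\,(1+\sqrt{2\ln n})\le\gamma/4 .$$
On this event, step 2 fails with probability at most $\delta$. The expected total variation distance from $G_D$ is at most $1/n+\delta+\delta^3\le3/n$.

**Running time.** Use rejection sampling with the envelope $f_0+e^{3\kappa}\varphi\sum_H\mathbf 1_H$, where $H$ ranges over the half-spaces above. This envelope dominates $f$ and has mass at most $(1+\delta^3)Z_0$. So each trial succeeds with probability at least $1/2$.

The envelope is a mixture of one Gaussian and at most $2n+2$ Gaussians restricted to half-spaces. Computing the mixture weights, drawing a sample and evaluating the acceptance ratio take $O(nm)$ operations. ∎
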